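# Exact and Minimax Posterior Contraction Rates for Heterogeneous Treatment Effects in the Gaussian-Process-Based Partially Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment effect is often a much simpler function of the features than the outcome is. Horii and Chikahara (2024) exploit this with separate Gaussian process priors on the effect and the baseline, and they prove posterior consistency for the joint density. We determine how fast the posterior learns the effect itself. Let the propensity score, baseline and effect have Hölder smoothness $\alpha,\beta,\gamma$ in dimension $d$. With radial basis function kernels and suitable fixed hyperpriors, the exact contraction exponent is
$$\min\Big\{\frac{\gamma}{2\gamma+d},\ \frac{\beta+\min(\alpha,\beta)}{2\beta+d}\Big\}.$$
The posterior thus benefits from a smooth propensity score that it never models. Replacing the baseline kernel by one fixed multiscale kernel raises the exponent to $\min\{\gamma/(2\gamma+d),(\alpha+\beta)/d\}$. This is minimax on grid designs at every smoothness level. On random designs it gives the oracle rate, up to logarithms, down to the known minimax elbow. No smoothness index needs to be known, and the second result also holds under marginal likelihood tuning.

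## 1 Introduction

Deciding whom to treat requires an estimate of the conditional average treatment effect (CATE). The baseline outcome may depend on the features in a complicated way even when the CATE does not. One would then like to learn the CATE at the *oracle rate*, the rate that would be optimal if the baseline were known.

Horii and Chikahara (2024) place independent Gaussian process (GP) priors on the CATE and the baseline of a partially linear model. Their Theorem 1 states that the posterior of the joint density is $L_1$-consistent, provided that the noise is Gaussian and both true functions lie in the reproducing kernel Hilbert space (RKHS) of the kernel. They leave open both the rates and the analysis of marginal likelihood tuning.

However, a rate for the joint density would not settle the matter, because it is governed by the rougher function. Non-Bayesian estimators reach the oracle rate with much rougher baselines, but those with the weakest requirements are tuned to known smoothness (Table 1).

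Our key idea is that an error in the CATE, multiplied by the propensity score, can be moved into the baseline. This move improves the fit, so the marginal likelihood rules out the error unless the move is too expensive under the prior. Computing that expense gives the exact exponent, and it also shows which prior does better.

**Table 1:** Conditions under which the oracle exponent is proved. The design assumptions and losses vary between rows (Section 5).

| Result | Posterior | Adaptive rate | Condition |
|---|:-:|:-:|---|
| Horii and Chikahara (2024) | ✓ | | no rate given |
| Kim (2026) | | ✓ | $\beta>d/2$ |
| Kennedy et al. (2024); Hou and Li (2026); Liu and Neykov (2026) | | | $\frac{\alpha+\beta}{d}\ge\frac{\gamma}{2\gamma+d}$ |
| **Theorem 1** | ✓ | ✓ | $\frac{\beta+\min(\alpha,\beta)}{2\beta+d}\ge\frac{\gamma}{2\gamma+d}$ (also necessary) |
| **Theorem 2** | ✓ | ✓ | $\frac{\alpha+\beta}{d}\ge\frac{\gamma}{2\gamma+d}$ |

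**Our contributions** are the following.

- We prove matching upper and lower bounds, up to logarithms, for the marginal posterior of the CATE under two radial basis function (RBF) priors. The truth may lie outside the RKHS, and the noise may be non-Gaussian and heteroscedastic.
- We give a baseline kernel under which the posterior is adaptively minimax on grid designs, up to logarithms. Given the hyperparameters, this posterior still has a closed form.
- For that kernel we also treat marginal likelihood tuning, and we give a rate valid for every feature distribution on the cube.

## 2 Preliminaries

### 2.1 Problem Setup

We observe $\mathcal D_n=(X_i,T_i,Y_i)_{i\le n}$, with features $X_i\in\mathbb R^d$, a binary or real treatment $T_i$, and an outcome $Y_i$. The features may be fixed or random. Given them, the pairs $(T_i,Y_i)$ are independent, and the law of each depends only on its own $X_i$. We write
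$$\rho_0(x)=\mathbb E[T\mid X=x],\qquad \eta=T-\rho_0(X),$$
and call $\rho_0$ the propensity score.

Throughout, $L=\log n$ and $\|\cdot\|$ is the norm of $L_2([0,1]^d)$. The Hölder ball of order $\zeta$ and radius $R$ on $[0,1]^d$ is $C^\zeta(R)$. For $\zeta=0$ it consists of the measurable functions bounded by $R$.

### 2.2 Partially Linear Model

The data satisfy
$$Y=\theta_0(X)T+f_0(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,T]=0.\tag{1}$$
For binary treatment this is no restriction. Under ignorability and overlap, $\theta_0$ is the CATE per unit of treatment. When $\theta_0\in C^\gamma(R)$, the oracle rate is $n^{-\nu_0}$ with
$$\nu_0=\frac{\gamma}{2\gamma+d}.$$

## 3 Proposed Model

### 3.1 Priors

We use a working Gaussian likelihood with precision $s$. Let $K_a(x,x')=\exp(-a^2|x-x'|^2)$. The prior on the effect is $\theta\sim\mathcal{GP}(0,\tau_\theta K_a)$. Independently, $f\sim\mathcal{GP}(0,\tau_fK_f)$, with one of two kernels:

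- **RBF baseline:** $K_f=K_b$, as in Horii and Chikahara (2024).
- **Multiscale baseline:** $K_f=K_*:=\sum_{j\ge0}(j+1)^{-2}K_{2^j}$.

The RKHS norms, with the amplitudes $\tau_\theta,\tau_f$ included, are denoted by $\|\cdot\|_a$, $\|\cdot\|_b$ and $\|\cdot\|_*$.

### 3.2 Posterior Given the Hyperparameters

We identify functions and kernels with their values at the $X_i$. Vectors are multiplied coordinatewise, $T$ also denotes $\mathrm{diag}(T_i)$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

Given the hyperparameters, the posterior is Gaussian. For the RBF baseline, its mean $(\hat\theta,\hat f)$ attains
$$J(a,b)=\min_{\theta,f}\big\{s|Y-T\theta-f|^2+\|\theta\|_a^2+\|f\|_b^2\big\}.\tag{2}$$
Up to a term depending only on $s$ and $n$, minus twice the log marginal likelihood is $J(a,b)+D(a,b)$, where
$$D(a,b)=\log\det(I+s\tau_\theta TK_aT+s\tau_fK_b).$$
The same formulas hold with $K_*$ in place of $K_b$.

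### 3.3 Addressing Unknown Hyperparameters

Let $S$ be a compact subset of $(0,\infty)^3$. We consider two procedures.

**Hierarchical Bayes.** The triple $(s,\tau_\theta,\tau_f)$ has any prior on $S$. Independently, $a$ and $b$ have densities on $(0,\infty)$ proportional to $e^{-p(a)/2}$ and $e^{-q(b)/2}$, where
$$p(a)=a^d\log^{\kappa_\theta}(e+a),\qquad q(b)=b^d\log^{\kappa_f}(e+b).$$

**Empirical Bayes** (multiscale baseline only). We maximize the marginal likelihood, to within a factor $e$, over $(s,\tau_\theta,\tau_f)\in S$ and $0<a^d\le ne^{-\sqrt L}$. The result is plugged into the Gaussian posterior.

## 4 Theoretical Analysis

Fix $R\ge10$, $\alpha\ge0$ and $\beta,\gamma>0$. We use the following assumptions.

**(F) (Bounded features)** $X_i\in[0,1]^d$.

**(T) (True functions)** $\rho_0\in C^\alpha(R)$, $f_0\in C^\beta(R)$ and $\theta_0\in C^\gamma(R)$.

**(B) (Tail bounds and overlap)** For all real $t$, $\mathbb E[e^{t\varepsilon}\mid X,T]\le e^{Rt^2}$ and $\mathbb E[e^{t\eta}\mid X]\le e^{Rt^2}$. Moreover, $\mathrm{Var}(T\mid X)\ge1/R$.

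**(D) (Regular design)** Every dyadic subcube of $[0,1]^d$ with volume $V\ge L^2/n$ contains between $nV/R$ and $RnV$ of the $X_i$.

**(E) (Exponents of the hyperpriors)** $\kappa_f\ge\kappa(d)$ and $\kappa_\theta\ge3\kappa_f$, where $\kappa(d)$ is a sufficiently large constant depending only on $d$.

Under (D), probabilities are conditional on the features. Regular grids satisfy (D) for $R$ large enough. By the Chernoff bound, so do i.i.d. features with any density between $2/R$ and $R/2$, with probability $1-O(n^{-2})$.

We say that the posterior of $\theta$ *contracts with exponent $\nu$* if, for some $C$ and all large $n$,
$$\Pi\big(\|\theta-\theta_0\|>L^Cn^{-\nu}\mid\mathcal D_n\big)\le 1/n$$
with probability at least $1-Cn^{-2}$, uniformly over the distributions and designs allowed by the assumptions. For i.i.d. data, the Borel–Cantelli lemma turns this into an almost sure statement.

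**Theorem 1.** *Suppose that (F), (T), (B), (D) and (E) hold, and use hierarchical Bayes with the RBF baseline. Let*
$$\nu_1=\min\Big\{\nu_0,\ \frac{\beta+\min(\alpha,\beta)}{2\beta+d}\Big\}.$$

*(a) The posterior of $\theta$ contracts with exponent $\nu_1$. That of $f$ contracts with exponent $\min\{\nu_0,\beta/(2\beta+d)\}$.*

*(b) Let $\alpha>0$. There is $C$ such that, for all large $n$ and every design satisfying (D), some distribution satisfying (T) and (B), with binary treatment and standard normal noise, gives*
$$\Pi\big(\|\theta-\theta_0\|>L^{-C}n^{-\nu_1}\mid\mathcal D_n\big)\ge1/3$$
*with probability at least $1/2$.*

*Proof.* The full proof is in Appendix B. In outline, the posterior of $(a,b)$ concentrates on near-minimizers of $J+D+p+q$. Near-optimality in $b$ makes the residual almost orthogonal to band-limited functions at each frequency. We then move the error in $\theta$ into $f$ and expand $\rho_0$ over dyadic frequencies, which gives (a). Part (b) uses two explicit oscillating baselines. ∎

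For i.i.d. data and Gaussian noise of known precision, Pinsker's inequality bounds the $L_1$ distance between joint densities by $C(\|\theta-\theta_0\|+\|f-f_0\|)$. Under our assumptions, part (a) therefore gives the conclusion of Horii and Chikahara's theorem, with a rate.

Part (b) identifies two obstacles. If $\alpha<\beta$, a component of $f_0$ too weak to be detected can be aligned with $\rho_0$. If $\alpha\ge\beta$, a detectable component forces a short length scale. The prior then shrinks the smooth part of $f_0$, and $\theta$ absorbs the difference. This second effect occurs even in a randomized trial. The multiscale kernel reduces both.

**Theorem 2.** *Suppose that (F), (T), (B) and (E) hold, and use the multiscale baseline. Let*
$$\nu_2=\min\Big\{\nu_0,\ \frac{\alpha+\beta}{d}\Big\}.$$

*(a) Under (D), the hierarchical and the empirical Bayes posteriors of $\theta$ contract with exponent $\nu_2$.*

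*(b) Let the features be fixed and at mutual distance at least $n^{-1/d}/R$, as on a grid. Then every estimator has error at least $cn^{-\nu_2}$ in $\|\cdot\|$, with probability at least $1/2$, under some distribution satisfying (T) and (B).*

*(c) Let the features be i.i.d. from any distribution $P_X$ on the cube. Then the hierarchical posterior of $\theta$ contracts in $L_2(P_X)$ with exponent $\min\{\nu_0,\beta/d\}$.*

*Proof.* The full proof is in Appendix C. After $f$ is integrated out, the confounding bias is bounded by the product of two prior costs: that of representing $f_0$, and that of representing $\rho_0$ times the error in $\theta$. The multiscale kernel makes both small without tuning. ∎

For example, let $d=6$, $\gamma=3$ and $\alpha=\beta=3/4$. The exponent for the joint regression function is $1/10$. Theorem 1 gives $1/5$ for the CATE, and Theorem 2 gives the oracle value $1/4$.

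## 5 Related Work

### 5.1 Bayesian Approaches to CATE Estimation

The model and the RBF baseline are those of Horii and Chikahara (2024). Our assumptions on the true functions and the noise are weaker than theirs for this kernel. Our assumptions on the treatment, the hyperpriors and, except in Theorem 2(c), the design are more specific.

Alaa and van der Schaar (2018) obtain GP rates governed by the rougher response surface. The form of our hyperpriors and the RKHS approximation by convolution follow van der Vaart and van Zanten (2009). Rousseau and Szabó (2017) give a general theory of marginal likelihood tuning. These results do not give a faster rate for a smoother component.

The bias quantified in Theorem 1 is the regularization-induced confounding discussed by Hahn, Murray and Carvalho (2020). Shifting the nuisance along a least favorable direction is a standard device for finite-dimensional targets (Castillo 2012; Yang, Cheng and Dunson 2015; Ray and van der Vaart 2020). Here the target is a function and both length scales are learned. To our knowledge, the exact exponent in this setting has not been determined before.

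### 5.2 Non-Bayesian Approaches

Rice (1986) showed that partial spline estimators may require an undersmoothed nuisance, and Donald and Newey (1994) obtained a product of approximation errors for series estimators. Theorem 2 builds on both ideas. Oracle rates for the smoother component of an additive model appear in van de Geer and Muro (2014).

Kim (2026) uses undersmoothed kernel ridge regression to obtain adaptive oracle rates without a propensity model, and also treats weak overlap. That work needs the baseline to lie in an RKHS, which means $\beta>d/2$ in the Sobolev scale. Our Lemma 5 is an operator comparison of the kind used there.

The threshold $(\alpha+\beta)/d=\nu_0$ appears in Kennedy (2023). Kennedy et al. (2024) identify it as the minimax elbow for pointwise loss, and Liu and Neykov (2026) do so for $L_2$ loss on their design classes. Hou and Li (2026) establish it for pointwise loss with densities that are only bounded above and below. These estimators are tuned to known smoothness, whereas Theorem 2 reaches the threshold adaptively.

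Gao and Han (2020) give fixed-design and random-design minimax rates without propensity smoothness. The proof of Theorem 2(b) combines the random-sign perturbations of Robins et al. (2009) with fixed-design moment matching as in Wang et al. (2008).

## 6 Conclusion

We determined the contraction exponent of the CATE posterior under hierarchical RBF priors. We also showed that a fixed multiscale baseline kernel makes this posterior adaptively minimax on grid designs.

The results have four limitations. The logarithmic factors are not optimized. Below the elbow, random designs admit estimators tuned to known smoothness that are faster than $n^{-\nu_2}$, so we claim no optimality there. We do not analyze unpenalized marginal likelihood tuning of two RBF length scales. Finally, we make no claim about the coverage of credible sets.

## Appendix A. Auxiliary Results

### A.1 Conventions

Throughout, $n$ is large. Constants $c,C$ may depend on $d,\alpha,\beta,\gamma,R,S,\kappa_\theta,\kappa_f$. We distinguish two kinds of logarithmic factor.

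- $x\lesssim y$ means $x\le CL^{j}y$, where $j$ depends **only on $d$**. We write $x=\tilde O(y)$ for $|x|\lesssim y$.
- $x\lessapprox y$ means $x\le L^Cy$.

A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. Negligible errors are multiplied below only by polynomially bounded quantities, and we omit them.

We write $\|g\|_+=\|g\|+n^{-1/2}$, and $\|\cdot\|_{L_2}$ for the norm of $L_2(\mathbb R^d)$. A function has *band $k$* if its Fourier transform is supported in $\{|\xi|\le k\}$. A *dyadic* number is one of $1,2,4,\dots$.

We work on the intersection of finitely many events of probability $1-O(n^{-2})$. The first is $\max_i(|T_i|+|\varepsilon_i|)\le L$.

Since $|\partial_aK_a|\le\sqrt d$, the covariance matrices of the data and their inverses are $n^C$-Lipschitz in the hyperparameters. Suppose a bound holds at each hyperparameter value with failure probability $n^{-C'}$, where $C'$ can be made arbitrarily large. A net of polynomial size then makes the bound uniform over $a,b\le n$ and $S$. We call this the *net argument*.

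The Fourier formula for the RKHS norm is
$$\|w\|_a^2=\tau^{-1}\pi^{-d/2}a^d\int|\hat w(\xi)|^2e^{|\xi|^2/(4a^2)}\,d\xi,$$
with the unitary transform. Hence
$$\|w\|_a^2\le Ca^de^{k^2/(4a^2)}\|w\|_{L_2}^2\quad\text{if $w$ has band $k$.}\tag{A.1}$$

Fix a real even function $\varphi$ of band 1, with $\int\varphi=1$ and $|\varphi(x)|\le Ce^{-c\sqrt{|x|}}$, whose Fourier transform is nonnegative and constant near zero. The inverse transform of a Gevrey cutoff of order 2 has these properties. All nonconstant moments of $\varphi$ vanish.

Put $\varphi_k=k^d\varphi(k\,\cdot)$. Extend each $u\in C^\zeta(R)$ linearly to a compactly supported function of comparable Hölder norm, and set $u^{[k]}=u*\varphi_k$. This function has band $k$, and Taylor's formula gives, for $k\ge1$,
$$\|u-u^{[k]}\|_\infty+\|u-u^{[k]}\|_{L_2}\le Ck^{-\zeta}.\tag{A.2}$$
Define
$$a_0=n^{1/(2\gamma+d)},\qquad b_0=n^{1/(2\beta+d)},\qquad\theta^*=\theta_0^{[a_0]},\qquad f^*=f_0^{[b_0]}.$$
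By (A.1) and (A.2),
$$n\|\theta_0-\theta^*\|_\infty^2+\|\theta^*\|_{a_0}^2\le Ca_0^d,\qquad n\|f_0-f^*\|_\infty^2+\|f^*\|_{b_0}^2\le Cb_0^d.\tag{A.3}$$

### A.2 Functions of Bounded Resolution

For $k\ge1$, a function $g$ on $\mathbb R^d$ has *resolution $k$* if, for every $j\ge0$, its $j$th directional derivatives are bounded by $n^2(2k)^j\sqrt{j!}$. There are two basic examples.

- If $a\le k$ and $\|g\|_a\le n$, then $g$ has resolution $k$. Indeed, Cauchy–Schwarz in the Fourier domain bounds these derivatives by $C\|g\|_a(2a)^j\sqrt{j!}$.
- If $g$ has band $2k$ and $\|g\|_\infty\le n$, then $g$ has resolution $k$, by Bernstein's inequality for band-limited functions.

The same holds for a combination of boundedly many such functions with coefficients $O(\sqrt n)$.

Let $m=\lceil L\rceil$, and divide the cube into dyadic cells of side $h\in(1/(2k),1/k]$. On each cell, enlarged threefold, a function of resolution $k$ differs from its Taylor polynomial of degree $m-1$ by at most $n^2C^m/\sqrt{m!}$. This error is negligible. The piecewise polynomials form a space of dimension $\lesssim k^d$.

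In particular, the evaluation map on the RKHS of $K_a$ is negligibly close to a map of rank $\lesssim(1+a)^d$. For every design in the cube, this gives
$$\log\det(I+CK_a)+\log\det(I+CTK_aT)\lesssim(1+a)^d.\tag{A.4}$$
We also use that $M\mapsto\log\det(I+M)$ is increasing and subadditive on positive semidefinite matrices.

A polynomial $P$ of degree at most $m$ on a cell $I$ satisfies the classical Markov, Nikolskii and Chebyshev inequalities
$$\sup_I|\nabla P|\le\frac{Cm^2}{h}\sup_I|P|,\qquad\sup_IP^2\le\frac{Cm^{2d}}{h^d}\int_IP^2,\qquad\sup_{I'}|P|\le C\sup_I|P|,\tag{A.5}$$
where $I'$ is the $h/m^2$-neighborhood of $I$.

**Lemma 1 (Extension).** *If $g$ has resolution $k$, there is $\tilde g$ of band $L^5k$ such that $\|\tilde g\|_{L_2}\lesssim\|g\|_+$ and $\sup_{[0,1]^d}|\tilde g-g|$ is negligible.*

*Proof.* Let $U$ be the $h/m^2$-neighborhood of the cube, and put $\tilde g=(g1_U)*\varphi_{L^5k}$. Taylor approximation and (A.5) give $\|g1_U\|_{L_2}\lesssim\|g\|_+$, so Young's inequality gives the norm bound.

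Since $\int|\varphi(x)||x|^m\,dx\le(Cm^2)^m$, the vanishing moments give
$$\|g*\varphi_{L^5k}-g\|_\infty\le n^2(Cm^2/L^5)^m.$$
On the cube, $|(g1_{U^c})*\varphi_{L^5k}|\le Cn^2e^{-cL^{3/2}}$. Both bounds are negligible. ∎

Call $k$ *moderate* if $k^d\le n/L^{j_0}$, where $j_0$ is a sufficiently large constant depending only on $d$.

**Lemma 2 (Empirical bounds).** *Assume (D). Fix polynomially many deterministic vectors $z$, and polynomially many random vectors $\xi$ with independent centered coordinates of bounded sub-exponential norm. With probability $1-O(n^{-2})$, the following hold for all moderate $k$ and all $g,w$ of resolution $k$:*

*(i) $|g|^2\lesssim n\|g\|_+^2\lesssim|g|^2+1$.*

*(ii) $|\langle\xi z,g\rangle|\lesssim k^{d/2}|z|\,\|g\|_+$.*

*(iii) $|\langle\xi g,w\rangle|\lesssim\sqrt{nk^d}\,\|g\|_+\|w\|_+$.*

*(iv) $n\|g\|_+^2\lesssim|\eta g|^2+1$ and $n\|g\|_+^2+n\|w\|_+^2\lesssim|Tg+w|^2+1$.*

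*Proof.* It suffices to treat piecewise polynomials. Each cell contains at most $Cn/k^d$ points, so (A.5) gives the first bound in (i).

By Markov's inequality in (A.5), $|P|\ge\frac12\sup_I|P|$ on a dyadic subcube of $I$ with side at least $ch/m^2$. By (D), this subcube contains at least $cnh^dm^{-2d}$ points. This gives the second bound in (i).

On each cell $I$, take an $L_2$-orthonormal polynomial basis. It has $\lesssim1$ elements, each of sup norm $\lesssim k^{d/2}$. Bernstein's inequality and a union bound give, for all basis elements $P,P'$ on all cells,
$$\Big|\sum_{X_i\in I}\xi_iz_iP(X_i)\Big|\lesssim k^{d/2}\Big(\sum_{X_i\in I}z_i^2\Big)^{1/2},\qquad\Big|\sum_{X_i\in I}\xi_iP(X_i)P'(X_i)\Big|\lesssim\sqrt{nk^d}.$$
Summing over cells with Cauchy–Schwarz proves (ii) and (iii).

For (iv), write
$$|Tg+w|^2=\sum_i\big\{\mathrm{Var}(T_i)g(X_i)^2+(\rho_0g+w)(X_i)^2\big\}+\langle(T^2-\mathbb ET^2)g,g\rangle+2\langle\eta g,w\rangle.$$
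The sum is at least $c(|g|^2+|w|^2)$. By (i) and (iii), it absorbs the other two terms, up to an additive constant, when $j_0$ is large. The argument for $|\eta g|^2$ is the same. ∎

### A.3 Reduction to the Posterior Mean

Fix $(s,\tau_\theta,\tau_f)\in S$; all bounds are uniform in this triple. Let $\mathcal C=J+D+p+q$. Call $(a,b)$ *admissible* if $\mathcal C(a,b)\le\inf\mathcal C+L^2$. For the multiscale baseline, omit $b$ and $q$.

**Lemma 3.** *Under hierarchical Bayes, the inadmissible values have negligible posterior mass. At admissible values, $a$ and $b$ are moderate, and the RKHS norms of $\hat\theta$ and $\hat f$ are at most $n$.*

*Proof.* We have $J\le s|Y|^2\lesssim n$, which bounds the norms. By (A.4), $\inf\mathcal C\le\mathcal C(1,1)\lesssim n$. Admissible values therefore satisfy $p(a)+q(b)\lesssim n$, and (E) makes them moderate.

The posterior density of $(a,b)$ is proportional to $e^{-\mathcal C/2}$. On $(0,n]^2$ the function $\mathcal C$ is $n^C$-Lipschitz, so the normalizing integral is at least $n^{-C}e^{-\inf\mathcal C/2}$. The inadmissible part of this square contributes at most $n^2e^{-(\inf\mathcal C+L^2)/2}$. The complement of the square contributes at most $C\exp(-cnL^{\kappa_f})$. Both ratios are negligible. ∎

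**Lemma 4 (Posterior spread).** *Let a Gaussian posterior arise from the prior $\mathcal{GP}(0,\tau K_a)$ and a likelihood whose logarithm has quadratic part $-\Gamma(v)/2$. Suppose that $n\|v\|^2\lesssim\Gamma(v)+\|v\|_a^2$ on the RKHS. Then, outside a set of negligible posterior mass, the squared distance to the posterior mean is $\lesssim(1+a)^d/n$. The same holds with $\|\cdot\|$ replaced by the $L_2$ norm of any probability measure on the cube.*

*Proof.* Let $\iota$ embed the RKHS in $L_2$, and view $\Gamma$ as an operator on the RKHS. The expected squared distance is the squared Hilbert–Schmidt norm of $\iota(I+\Gamma)^{-1/2}$. By hypothesis, the squared operator norm of this map is $\lesssim1/n$.

Taylor approximation writes $\iota=\iota_1+\iota_2$, where $\iota_1$ has rank $\lesssim(1+a)^d$ and
$$\|\iota_2\|_{HS}^2\le\sup_x\sup_{\|v\|_a\le1}|\iota_2v(x)|^2$$
is negligible. The expectation is thus $\lesssim(1+a)^d/n$. Gaussian concentration, at the cost of a factor $L^2$, completes the proof. ∎

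## Appendix B. Proof of Theorem 1

### B.1 Upper Bound

We may first replace $\beta$ by $\min(\beta,\gamma)$ and then $\alpha$ by $\min(\alpha,\beta)$. This changes neither exponent and only enlarges the radius by a constant. So assume $\alpha\le\beta\le\gamma$, and put $\delta=b_0^{-(\alpha+\beta)}$. Then
$$a_0\le b_0,\qquad b_0^d\le n\delta=\sqrt n\,b_0^{d/2-\alpha}.$$
Fix an admissible pair $(a,b)$ and define
$$v=\hat\theta-\theta^*,\qquad g=\hat f-f^*,\qquad e=Y-T\theta^*-f^*,\qquad r=e-Tv-g.$$
The vector $r$ is the residual of the posterior mean. To *compare* with $(\theta',f',a',b')$ means to use $\mathcal C(a,b)\le\mathcal C(a',b')+L^2$ and to bound $J(a',b')$ by the objective in (2) at $(\theta',f')$.

**Step 1: a joint bound.** Compare with $(\theta^*,f^*,a_0,b_0)$. By (A.3) and (A.4),
$$s|Tv+g|^2+\|\hat f\|_b^2+p(a)+q(b)\le2s\langle e,Tv+g\rangle+L^Cb_0^d.$$
Both $v$ and $g$ have resolution $k=\max(a,b,b_0)$. We have $|e-\varepsilon|^2\lesssim b_0^d$, and Lemma 2(ii) and (iv) give
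$$|\langle\varepsilon,Tv+g\rangle|\lesssim k^{d/2}(|Tv+g|+1).$$
Therefore
$$|Tv+g|^2+\|\hat f\|_b^2+p(a)+q(b)\lesssim k^d+L^Cb_0^d.$$
If $k>b_0$, then $p(a)+q(b)\ge cL^{\kappa_f}k^d$, which absorbs the first term on the right. With Lemma 2(iv), we conclude that
$$a^d+b^d+n\|v\|_+^2+n\|g\|_+^2+\|\hat f\|_b^2+|r-\varepsilon|^2\lessapprox b_0^d.\tag{B.1}$$
In particular, $\|\hat f\|\le C$ and $\|v\|_+\le1$.

Lemma 4 applies to the marginal posterior of $\theta$, with
$$\Gamma(u)=\min_w\{s|Tu+w|^2+\|w\|_b^2\}.$$
Indeed, if $\|u\|_a=1$, the minimizer satisfies $\|w\|_b^2\lesssim n$, so Lemma 2(iv) gives the hypothesis. The same argument applies to $f$. Together with (B.1) and Lemma 3, this proves the claim for $f$. It also proves the claim for $\theta$ when $\alpha=0$. From now on, $\alpha>0$.

**Step 2: the cost of changing the baseline.** Let $1\le k\lessapprox b_0$, and let $w$ have band $4k$ with $\|w\|_{L_2}\lesssim1$. We claim that there are $b'$ and $f'$, with $f'=\hat f+w$ on the cube up to negligible error, such that replacing $(\hat f,b)$ by $(f',b')$ increases $\|f\|_b^2+D+q$ by at most
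$$\tilde O(L^{\kappa_f}k^d)+L^Cb_0^d\|w\|_{L_2}.\tag{B.2}$$
This holds whatever the first argument of $D$ is.

If $k\le b$, take $b'=b$ and $f'=\hat f+w$. The increase is at most $2\|\hat f\|_b\|w\|_b+\|w\|_b^2$, which (A.1) and (B.1) bound by the second term of (B.2).

If $k>b$, then $\hat f$ has resolution $k$. Take $b'=L^5k$, and let $f'$ be $w$ plus the extension of $\hat f$ from Lemma 1. Then $\|f'\|_{b'}^2\lesssim k^d$, the term $D$ increases by $\lesssim k^d$, and $q(b')\lesssim L^{\kappa_f}k^d$. This proves the claim.

Now let $\|w\|_{L_2}=1$. Then $\|w\|_\infty\le Ck^{d/2}$, so $w$ has resolution $2k$ and $|w|^2\lesssim n$. Apply the claim to $tw$ with $t=\pm\sqrt{k^d/n}$, keeping $\hat\theta$ and $a$. The comparison gives
$$t\langle r,w\rangle\lesssim t^2n+L^{\kappa_f}k^d+L^Cb_0^d|t|.$$
By homogeneity, every $w\in L_2(\mathbb R^d)$ of band $4k$ satisfies
$$|\langle r,w\rangle|\lesssim\big(L^{\kappa_f}\sqrt{nk^d}+L^Cb_0^d\big)\|w\|_{L_2}.\tag{B.3}$$

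**Step 3: moving the error into the baseline.** The function $v$ has resolution $A=\max(a,a_0)$. Let $\tilde v$ be its extension, and choose a dyadic $k_1\in[L^5A,2L^5A)$. Apply Step 2 with $k=k_1$ and $w=\tilde v\rho_0^{[k_1]}$, and compare with $(\theta^*,f',a_0,b')$. The new residual is
$$r+\eta v+u,\qquad u=v\big(\rho_0-\rho_0^{[k_1]}\big).$$
Since $D(a_0,b)\le D(a,b)+\tilde O(a_0^d)$, we obtain
$$p(a)\le s\big\{2\langle r,\eta v\rangle+2\langle r,u\rangle+|\eta v+u|^2\big\}+\tilde O(\Delta),\tag{B.4}$$
where
$$\Delta=L^{\kappa_f}\big(A^d+\sqrt{nA^d}\,\|v\|_+\big)+L^C\big(a_0^d+n\delta\|v\|_+\big).$$
We bound the three terms in braces.

*First term.* Expand
$$r=-\eta v+\varepsilon+(f_0-f^*)+T(\theta_0-\theta^*)-\rho_0v-g,$$
and take the inner product with $\eta v$.

- The summands $\varepsilon$ and $f_0-f^*$ contribute $\tilde O(\sqrt{nA^d}\|v\|_+)$, by Lemma 2(ii).
- The summand $T(\theta_0-\theta^*)$ obeys the same bound, by Cauchy–Schwarz and (A.3).
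- The summand $\rho_0v$ obeys it too, by Lemma 2(iii) and $\|v\|_+\le1$.
- For $g$, Lemma 2(iii) and (B.1) give $|\langle\eta g,v\rangle|\lessapprox b_0^d\|v\|_+$.

Hence $\langle r,\eta v\rangle=-|\eta v|^2+\tilde O(\Delta)$.

*Second term.* Let $k_2$ be the smallest dyadic number that is at least $\max(k_1,b_0)$. On the cube,
$$u=\sum_{k_1\le k<k_2}\tilde v\big(\rho_0^{[2k]}-\rho_0^{[k]}\big)+v\big(\rho_0-\rho_0^{[k_2]}\big),$$
where the sum runs over $O(L)$ dyadic values, all below $b_0$.

The summand indexed by $k$ has band $3k$ and $L_2$ norm $\lesssim k^{-\alpha}\|v\|_+$. Also $k^{d/2-\alpha}\le1+b_0^{d/2-\alpha}$. By (B.3), the sum contributes $\tilde O(\Delta)$ to $\langle r,u\rangle$.

The inner product of the last term with $\varepsilon$ is $\tilde O(\sqrt{nA^d}\|v\|_+)$, by Lemma 2(ii) applied for every dyadic $k_2\le n$. By (B.1), its inner product with $r-\varepsilon$ is in absolute value
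$$\lessapprox b_0^{d/2}\,b_0^{-\alpha}\sqrt n\,\|v\|_+=n\delta\|v\|_+.$$
Hence $\langle r,u\rangle=\tilde O(\Delta)$.

*Third term.* Lemma 2(i) and (iv) give $|u|^2\lesssim a_0^{-2\alpha}(|\eta v|^2+1)$. As $a_0^{-2\alpha}$ is polynomially small, $|\eta v+u|^2\le\frac32|\eta v|^2+1$.

Substituting these bounds in (B.4) gives $p(a)+|\eta v|^2\lesssim\Delta$. Lemma 2(iv) and the arithmetic–geometric mean inequality then give
$$p(a)+n\|v\|_+^2\lesssim L^{2\kappa_f}A^d+L^C\big(a_0^d+n\delta\|v\|_+\big).$$
If $a>a_0$, then $p(a)\ge cL^{\kappa_\theta}A^d$ absorbs the first term on the right, by (E). In either case,
$$A^d+n\|v\|_+^2\lessapprox a_0^d+n\delta\|v\|_+.\tag{B.5}$$
It follows that $\|v\|_++\sqrt{A^d/n}\lessapprox a_0^{-\gamma}+\delta\le2n^{-\nu_1}$. Now (A.3) and Lemmas 3 and 4 prove part (a).

### B.2 Lower Bound

We use the classical regression lower bound. Take $f_0=0$, $\rho_0=1/2$ and standard normal noise. Then every estimator has error at least $cn^{-\nu_0}$, with probability at least $1/2$, for some $\theta_0\in C^\gamma(R)$. This is Theorem 2.5 of Tsybakov (2009), applied to the $d$-dimensional version of the bump family in Section 2.6.1 there. It holds on any design, since the Kullback–Leibler divergences are at most $n\|\theta-\theta'\|_\infty^2/2$.

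If the posterior gives mass above $2/3$ to the ball of radius $t$ around $\theta_0$, then the center of any ball of radius $t$ with such mass is within $2t$ of $\theta_0$. This proves (b) when $\nu_1=\nu_0$.

Suppose now that $\nu_1<\nu_0$. Then $\beta<\gamma$, and $\delta=n^{-\nu_1}$ is polynomially larger than both $a_0^{-\gamma}$ and $n^{-1/2}$. Take $\theta_0=0$, $T_i\sim\mathrm{Bernoulli}(\rho_0(X_i))$ and independent standard normal noise. Then $v=\hat\theta$.

For suitable $f_0,\rho_0$ and a large constant $M$, we show that every admissible pair satisfies $\|\hat\theta\|>\delta L^{-2M}$. This suffices by Lemma 3, because a Gaussian measure with mean $\hat\theta$ gives mass at least $1/2$ to $\{\|\theta\|\ge\|\hat\theta\|\}$.

Assume to the contrary that $\|\hat\theta\|\le\delta L^{-2M}$. The logarithmic exponents hidden below do not depend on $M$.

**An approximate orthogonality.** By (B.5), $A^d\lessapprox n\delta^2L^{-2M}$. Let $w$ be a deterministic function of resolution $L$ with $\|w\|_\infty\lesssim1$. Compare with $(\tilde v+t\tilde w,\hat f,L^5A,b)$, where $t=\pm\sqrt{A^d/n}$. The norm, determinant and hyperprior terms increase by $\lessapprox A^d$. As in Step 2,
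$$|\langle r,Tw\rangle|\lessapprox\sqrt{nA^d}\lessapprox n\delta L^{-M}.$$

Let $H=(I+s\tau_fK_b)^{-1}$, so that $0\preceq H\preceq I$. The normal equations for $\hat f$ are
$$r=H(f_0+\varepsilon-T\hat\theta),\qquad\hat f=s\tau_f\sum_ir_iK_b(\cdot,X_i).\tag{B.6}$$
At fixed hyperparameters, $H$ is deterministic and $\varepsilon$ is independent of $\eta$. Hoeffding's inequality and the net argument give $|\langle H(f_0+\varepsilon),\eta w\rangle|\lesssim\sqrt n$. Moreover, $|\langle HT\hat\theta,\eta w\rangle|\lesssim n\|\hat\theta\|_+$. Subtracting $\langle r,\eta w\rangle$ from $\langle r,Tw\rangle$ yields
$$|\langle r,\rho_0w\rangle|\lessapprox n\delta L^{-M}.\tag{B.7}$$

**A separation property.** Let $\Psi_k(x)=\cos(kx_1)$, with $k$ large. Then
$$\text{$u$ has resolution $l$ and $\|u-\Psi_k\|\le1/4$}\quad\Longrightarrow\quad k\lesssim l.\tag{B.8}$$
To see this, shift the first coordinate by $\pi/k$, which changes the sign of $\Psi_k$. On $[0,1-\pi/k]\times[0,1]^{d-1}$, the shift therefore changes $u$ by at least $1/2$ in $L_2$. By Lemma 1, it changes $u$ by at most $(\pi/k)\|\partial_1\tilde u\|_{L_2}\lesssim l/k$.

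**Case $\alpha\ge\beta$.** For a small $c>0$ and a large constant $M_1$, take
$$k=b_0L^{-M_1},\qquad\rho_0=\tfrac12,\qquad f_0=1+ck^{-\beta}\Psi_k.$$
By (B.1), $\|\hat f-f_0\|\le L^Cb_0^{-\beta}$, where $C$ does not depend on $M_1$. For large $M_1$, the function $(\hat f-1)k^\beta/c$ is thus within $1/4$ of $\Psi_k$. It has resolution $\max(b,1)$, so (B.8) gives $k\lesssim b$. Consequently, $b^d\ge L^{-C}b_0^d=L^{-C}n\delta$.

Let $w$ and $w_1$ be the normal densities centered at the midpoint of the cube, with covariances $L^{-2}I$ and $(L^{-2}-(2b^2)^{-1})I$. Then
$$\int K_b(\cdot,x)w_1(x)\,dx=\pi^{d/2}b^{-d}w.$$
By (B.6),
$$s\tau_f\pi^{d/2}b^{-d}\langle r,w\rangle=\int\hat fw_1=1+o(1).$$
The last equality holds because $\|\hat f-1\|$ is polynomially small, $\|w_1\|_\infty\lesssim1$, $\|\hat f\|_\infty\le Cn$, and $w_1$ has negligible mass outside the cube.

The function $w$ is a multiple of a section of $K_{L/\sqrt2}$, so it has resolution $L$. We have shown that $\langle r,\rho_0w\rangle\ge L^{-C}n\delta$, which contradicts (B.7) for large $M$.

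**Case $\alpha<\beta$.** Take $w=1$ and
$$k=b_0L^{M_1},\qquad\rho_0=\tfrac12+ck^{-\alpha}\Psi_k,\qquad f_0=ck^{-\beta}\Psi_k.$$
Applying (B.3) to the extension of the constant 1 gives $|\langle r,1\rangle|\lessapprox\sqrt n+b_0^d$. This is polynomially smaller than $n\delta$. By (B.6) and the net argument,
$$\langle r,\Psi_k\rangle=ck^{-\beta}\langle\Psi_k,H\Psi_k\rangle+\tilde O(n\|\hat\theta\|_+).$$
Now
$$\langle\Psi_k,H\Psi_k\rangle=\min_u\{|\Psi_k-u|^2+\|u\|_b^2/s\}.$$
The minimizer has resolution $\max(b,1)\lessapprox b_0$. For large $M_1$, (B.8) forces $\|\Psi_k-u\|>1/4$. Lemma 2(i), at resolution $k$, then gives $n\lesssim\langle\Psi_k,H\Psi_k\rangle$. Therefore
$$\langle r,\rho_0\rangle=\tfrac12\langle r,1\rangle+ck^{-\alpha}\langle r,\Psi_k\rangle\ge L^{-C}n\delta.$$
This again contradicts (B.7) for large $M$, and part (b) follows. ∎

## Appendix C. Proof of Theorem 2

Let $Q=(s^{-1}I+\tau_fK_*)^{-1}$, and write $Q(u,u')=u^\top Qu'$ and $Q(u)=Q(u,u)$. Then $Q\preceq sI$ and
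$$Q(u)=\min_g\{s|u-g|^2+\|g\|_*^2\}.\tag{C.1}$$
Define
$$G_a=\tau_\theta Q^{1/2}TK_aTQ^{1/2},\qquad D_a=\log\det(I+G_a),\qquad t_a=\mathrm{tr}\,G_a(I+G_a)^{-1}.$$
By (A.4), $t_a\le D_a\lesssim(1+a)^d$. Up to a term free of $a$, the criterion is
$$\mathcal C(a)=\min_\theta\{Q(Y-T\theta)+\|\theta\|_a^2\}+D_a+p(a),$$
where we set $p=0$ for empirical Bayes. For both procedures, it suffices to consider moderate $a$ with $\mathcal C(a)\le\mathcal C(a_0)+L^2$.

Let $N_a$ be the RKHS norm of the kernel $\tau_\theta K_a+\theta^*\otimes\theta^*$. Then $N_a(u+t\theta^*)^2\le\|u\|_a^2+t^2$.

### C.1 Two Lemmas

**Lemma 5 (Information about the effect).** *With probability $1-O(n^{-2})$, for all moderate $a$ and all $u$,*
$$n\|u\|^2\lesssim Q(Tu)+N_a(u)^2.$$
*This holds under (D). For i.i.d. features it holds without (D), with $\|\cdot\|$ replaced by the norm of $L_2(P_X)$.*

*Proof.* We use the following consequence of the intrinsic-dimension Bernstein inequality (Tropp 2015, Theorem 7.7.1), which extends to separable Hilbert spaces by finite-dimensional compression. Let $Z_i$ be independent centered self-adjoint operators, and let $V=\sum_i\mathbb EZ_i^2$. If $\|Z_i\|_{op}\le\epsilon$ and $\|V\|_{op}\le\epsilon$, then
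$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_{op}>\tfrac12\Big)\le C(1+\mathrm{tr}V/\epsilon)e^{-c/\epsilon}.$$

Fix a dyadic $a$. Let $\Phi$ and $\Phi_*$ be the feature maps of $K_a+\theta^*\otimes\theta^*$ and $K_*$. Put
$$\psi_i=1\{|T_i|\le L\}\big(T_i\Phi(X_i),\Phi_*(X_i)\big),\qquad\Sigma=\sum_i\mathbb E\,\psi_i\otimes\psi_i.$$
The squared norm of $\psi_i$ is at most $CL^2$. Apply the inequality to $\psi_i\otimes\psi_i-\mathbb E\,\psi_i\otimes\psi_i$, conjugated by $(\Sigma+L^4I)^{-1/2}$. We may take $\epsilon=C/L^2$, and $\mathrm{tr}V\le n\epsilon$. Outside an event of negligible probability,
$$\Sigma\preceq2\sum_i\psi_i\otimes\psi_i+L^4I.$$

By (B), $\mathbb E[(Tx+y)^21\{|T|\le L\}\mid X]\ge cx^2$ for all real $x,y$. Evaluating the operator inequality at $(u,-g)$ gives
$$\sum_i\mathbb E\,u(X_i)^2\lesssim|Tu-g|^2+N_a(u)^2+\|g\|_*^2.$$
Now minimize over $g$. For i.i.d. features, the left side is $n\|u\|_{L_2(P_X)}^2$. Under (D) it is $|u|^2$, and we apply Lemma 2(i) after normalizing to $N_a(u)=1$.

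A union bound covers all dyadic $a\le n$. The Fourier formula gives $\|u\|_{a'}^2\le2^d\|u\|_a^2$ for $a\le a'\le2a$, which covers the intermediate values. For $a\le1$, the derivative bounds of Section A.2 embed the RKHS, with bounded norm, in the Sobolev space of order $d$ on the cube. That space has a bounded kernel, so one more application of the argument covers these values. ∎

**Lemma 6 (The determinant dominates the noise).** *Assume (D), let $a_0^d\le a^d\le ne^{-\sqrt L}$, and put $\ell=\log(n/a^d)\ge\sqrt L$. On the event of Lemma 5,*
$$t_a\le Ca^d\ell^{d/2},\qquad D_a\ge ca^d\ell^{1+d/2}.$$

*Proof.* Periodizing $K_a$ with period 2 changes it negligibly on the cube. The periodized kernel has Fourier coefficients $Ca^{-d}e^{-\pi^2|j|^2/(4a^2)}$, for $j\in\mathbb Z^d$.

The terms with $|j|\le a\sqrt\ell$ have total rank at most $Ca^d\ell^{d/2}$. The remaining coefficients sum to at most $Ce^{-2\ell}$. They therefore contribute at most $CL^2ne^{-2\ell}\le a^d$ to the trace norm of $G_a$. This proves the bound on $t_a$.

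For the second bound, fix a Schwartz function $\chi$ of band 1 with $\chi\ge1$ on the cube; a multiple of a dilation of $\varphi$ will do. Consider the functions $u=\chi P$, where $P$ is a real 1-periodic trigonometric polynomial of band $a\sqrt\ell$. They form a space of dimension at least $ca^d\ell^{d/2}$, and $\|u\|_{L_2}\le C\|P\|\le C\|u\|$. By (A.1),
$$\|u\|_a^2\le Ca^de^{\ell/2}\|u\|^2=Ce^{-\ell/2}n\|u\|^2.$$
Since $e^{\ell/6}$ exceeds every power of $L$, Lemma 5 gives $Q(Tu)\ge e^{\ell/3}\|u\|_a^2$ on this space. Hence $G_a$ has at least $ca^d\ell^{d/2}$ eigenvalues of size at least $e^{\ell/3}$. ∎

### C.2 Proof of Parts (a) and (c)

Put $v=\hat\theta-\theta^*$, $A=\max(a,a_0)$ and
$$W=Q(Tv)+\|\hat\theta\|_a^2+1.$$
Lemma 5 gives $n\|v\|_+^2\lesssim W$. Comparison with $(\theta^*,a_0)$ gives
$$W+D_a+p(a)\le2Q\big(Tv,\ T(\theta_0-\theta^*)+\varepsilon+f_0\big)+L^Ca_0^d.\tag{C.2}$$
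By (A.3), the term involving $\theta_0-\theta^*$ is $\tilde O(\sqrt{Wa_0^d})$.

**The noise term.** Define $G'$ as $G_a$, with the kernel $\tau_\theta K_a+\theta^*\otimes\theta^*$ in place of $\tau_\theta K_a$. Cauchy–Schwarz for the quadratic form $Q(T\,\cdot)+N_a^2$ gives
$$Q(Tv,\varepsilon)^2\le W\,\varepsilon^\top\Lambda\varepsilon,\qquad\Lambda=Q^{1/2}G'(I+G')^{-1}Q^{1/2}.$$
Here $\|\Lambda\|_{op}\le s$. Since $G'-G_a$ has rank at most one, $\mathrm{tr}\,\Lambda\le s(t_a+1)$.

For a sub-Gaussian vector and a fixed positive semidefinite $\Lambda$, Hsu, Kakade and Zhang (2012) show that
$$\varepsilon^\top\Lambda\varepsilon\le C(\mathrm{tr}\,\Lambda+x\|\Lambda\|_{op})$$
with probability at least $1-e^{-x}$. Apply this conditionally on the features and treatments, and use the net argument. We obtain
$$Q(Tv,\varepsilon)^2\le CW(t_a+L).\tag{C.3}$$

**The confounding term.** Since $K_*\succeq(j+1)^{-2}K_{2^j}$, (A.1) gives
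$$\|w\|_*\lesssim k^{d/2}\|w\|_{L_2}\quad\text{if $w$ has band $4k$ and $k\le2n$ is dyadic.}$$
Choose a dyadic $k_3\in[n^{1/d},2n^{1/d})$. In (C.1), take
$$g=f_0^{[k_3]}=f_0^{[1]}+\sum_{k<k_3}\big(f_0^{[2k]}-f_0^{[k]}\big),$$
where the sum runs over dyadic $k$. By (A.2), for every design,
$$Q(f_0)^{1/2}\lesssim F:=1+n^{1/2-\beta/d}.\tag{C.4}$$

Now assume (D). Choose a dyadic $k_1\in[L^5A,2L^5A)$; then $k_1\le k_3$, because $A$ is moderate. Approximate $\rho_0v$ by
$$g=\tilde v\rho_0^{[k_3]}=\tilde v\rho_0^{[k_1]}+\sum_{k_1\le k<k_3}\tilde v\big(\rho_0^{[2k]}-\rho_0^{[k]}\big).$$
Lemma 2(i) and (A.2) give $|\rho_0v-g|\lesssim n^{1/2-\alpha/d}\|v\|_+$. By Lemma 1, the first summand has $\|\cdot\|_*$ norm $\lesssim A^{d/2}\|v\|_+$, and the summand indexed by $k$ has norm $\lesssim k^{d/2-\alpha}\|v\|_+$. Hence
$$Q(\rho_0v)^{1/2}\lesssim\big(A^{d/2}+n^{1/2-\alpha/d}\big)\|v\|_+.$$

The vector $z=Qf_0$ is deterministic given $(s,\tau_f)$, and $|z|^2\le sQ(f_0)$. Lemma 2(ii) and the net argument give
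$$|Q(\eta v,f_0)|=|\langle\eta z,v\rangle|\lesssim A^{d/2}F\|v\|_+.$$
Write $T=\rho_0+\eta$, and apply Cauchy–Schwarz to $Q(\rho_0v,f_0)$. This yields
$$|Q(Tv,f_0)|\lesssim\sqrt W\,\Big(\frac{A^{d/2}F}{\sqrt n}+1+n^{1/2-(\alpha+\beta)/d}\Big).\tag{C.5}$$

**Conclusion.** Since $\beta>0$, the ratio $F^2/n$ is polynomially small. Substituting (C.3) and (C.5) in (C.2) gives
$$\tfrac12W+D_a+p(a)\le Ct_a+A^d+L^Cn^{1-2\nu_2}.$$
If $a\le a_0$, then $t_a+A^d\lesssim a_0^d\le n^{1-2\nu_2}$.

If $a>a_0$, then $Ct_a+2A^d\le D_a+p(a)$. For hierarchical Bayes, this follows from $t_a\lesssim a^d$ and (E). For empirical Bayes, it follows from Lemma 6.

In all cases, $W+A^d\lessapprox n^{1-2\nu_2}$. Hence $\|\hat\theta-\theta_0\|\lessapprox n^{-\nu_2}$. Lemma 5 verifies the hypothesis of Lemma 4 with $\Gamma(u)=Q(Tu)$, so the posterior spread obeys the same bound. This proves (a).

For (c), replace (C.5) by $|Q(Tv,f_0)|\lesssim\sqrt W\,F$, which follows from (C.4) and Cauchy–Schwarz. Lemmas 3 and 4, the i.i.d. version of Lemma 5, and the bounds (A.4) and (C.2)–(C.4) do not use (D). The same argument gives $W+A^d\lessapprox a_0^d+F^2$, which proves (c).

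### C.3 Proof of Part (b)

The lower bound $cn^{-\nu_0}$ was recalled in Appendix B.2. It remains to prove the bound $cn^{-(\alpha+\beta)/d}$.

Choose translates $B_i$ of a smooth bump of radius $cn^{-1/d}$, with disjoint supports and $B_i(X_i)=1$. Let $x=cn^{-\alpha/d}$ and $y=cn^{-\beta/d}$. For $\sigma\in\{-1,1\}^n$, put
$$\theta_0=0,\qquad\rho_0=\tfrac12+x\sum_i\sigma_iB_i,\qquad f_0=\tfrac12+y\sum_i\sigma_iB_i.$$
Let $T_i$ and $Y_i$ be independent Bernoulli variables with means $\rho_0(X_i)$ and $f_0(X_i)$. For small $c$, assumptions (T) and (B) hold.

Average over uniform $\sigma$. The pairs $(T_i,Y_i)$ become i.i.d., with
$$\mathbb P(T_i=j,\ Y_i=l)=\tfrac14+(2j-1)(2l-1)xy,\qquad j,l\in\{0,1\}.$$
This is exactly the law of the data under the Bernoulli model with constant functions
$$\rho_0=\tfrac12,\qquad f_0=\tfrac12-2xy,\qquad\theta_0=4xy,$$
which also satisfies (T) and (B).

Every estimate is at distance at least $2xy$ from one of the constants $0$ and $4xy$. Under the common law, one of these two events has probability at least $1/2$. The estimator therefore has error at least $2xy$, with probability at least $1/2$, either under the constant model or under some $\sigma$. Since $2xy=2c^2n^{-(\alpha+\beta)/d}$, the proof is complete. ∎
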